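\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the attainable convergence factor and tolerance of Newton-based matrix splitting iterative methods for the generalized absolute value equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} We ask what the best matrix splitting can achieve for the equation $Ax-B|x|=b$ of order $n$ when nothing but unique solvability is assumed. The main result is an exponential lower bound for all stationary methods with real coefficient matrices and arbitrary memory length that evaluate $|x|$ once per step. It is stated in terms of a scaling-invariant condition number, which measures how far $B$ can be enlarged before unique solvability is lost. If complex right-hand sides are admitted and $\chi$ exceeds a fixed polynomial in $n$, the best local convergence factor that can be guaranteed for real pairs $(A,B)$ with condition number at most $\chi$ is $1-\chi^{-\Theta(n)}$. For real right-hand sides, we prove that the inexact Newton-based matrix splitting method of Yu, Chen and Han converges globally with any prescribed tolerance $\theta<1$, provided that the splitting and the residual norm are suitably chosen. On an explicit equation with condition number at most $4$, however, every such choice with $\theta>0$ has a convergence factor $q$ with $\theta(1-q)\le 3\cdot2^{-n/4}$. Exact methods restricted to real right-hand sides are not covered by these lower bounds.
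\end{quote}

\section{Introduction}\label{sec:intro}
The subject of this paper is the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
F(x):=Ax-B|x|-b=0,
\end{equation}
where $A,B\in\mathbb{R}^{n\times n}$ and $b$ are given and $|x|$ is taken componentwise. It goes back to Rohn~\cite{rohn2004}. When $B$ is a nonzero multiple of the identity, it is the absolute value equation (AVE). Both equations are equivalent to the linear complementarity problem; see the survey~\cite{hladik}. Usually $b$ is real, but splitting methods are also studied for complex $b$, with $|x_i|$ the modulus~\cite{salkuyeh}. We consider both settings and always say which one is meant.

Unique solvability is well understood. Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$. By \cite{wushen}, the GAVE~\eqref{eq:gave} has exactly one real solution for every $b\in\mathbb{R}^n$ if and only if $A-BD$ is nonsingular for all $D\in\mathcal D$. We then call the pair $(A,B)$ \emph{regular}.

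On the algorithmic side, the generalized Newton method~\cite{mang2009} works with a matrix that changes from step to step. Many methods avoid this by keeping all matrices fixed. Among them are the Picard method~\cite{rohn2014}, the SOR-like method~\cite{kema}, the modified Newton-type method~\cite{wangcao} and the Newton-based matrix splitting (NMS) method~\cite{zhou}. Yu, Chen and Han~\cite{yu} introduced an inexact NMS (INMS) method, in which the linear system is solved up to a relative residual $\theta$. Their convergence condition forces $\|A^{-1}B\|<1$. Related conditions, with a preconditioner, appear in~\cite{xie}. Projection methods that converge for all P-matrix complementarity problems are known~\cite{alcantara}, but they are not of the above form.

Since the splitting is a free parameter, one would like to know what an optimal choice achieves on an arbitrary regular pair. To make this quantitative, let
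\begin{equation}\label{eq:chi}
\tau=\sup\{t\ge1:\ (A,tB)\ \text{is regular}\}\in(1,\infty],\qquad
\chi(A,B)=\frac{1+1/\tau}{1-1/\tau}.
\end{equation}
The number $1/\tau$ is Rump's sign-real spectral radius of $A^{-1}B$~\cite{rump}. For $n=1$, $\chi$ is the ratio of the larger to the smaller of the two slopes of $F$, in modulus. Like the set of attainable convergence factors, $\chi$ does not change when the equations are multiplied by a nonsingular matrix or the unknowns are rescaled. If $\|A^{-1}B\|<1$, then $1/\tau\le\|A^{-1}B\|$ and the Picard method has factor $\|A^{-1}B\|$ in every dimension. One may hope that a better splitting, perhaps with momentum, always converges at a speed governed by $\chi$ in a similar way. We show that this is false. The results are as follows.

\begin{itemize}
\item[(i)] \emph{Exact methods, complex right-hand sides.} For $\chi\ge e^{628}n^{32}$ there is a real AVE with condition number at most $\chi$ on which every stationary method in the sense of Algorithm~\ref{alg:stat} has worst-case local factor at least $1-6\chi^{-n/2496}$ (Theorem~\ref{thm:main}). The coefficient matrices and the memory length of the method are arbitrary. Conversely, every regular pair has an NMS method with worst-case local factor at most $1-(8\chi)^{-n}$ (Theorem~\ref{thm:local}). The constants are not optimized.
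\item[(ii)] \emph{The INMS method, real right-hand sides.} For every regular pair and every $\theta<1$, there are a splitting and a residual norm for which the method converges globally and linearly (Theorem~\ref{thm:global}). On an explicit AVE with $\chi\le4$, the tolerance and the speed cannot both be subexponential in $n$, whatever splitting and norm are used (Theorem~\ref{thm:real}).
\end{itemize}

Several ideas are borrowed. Widely separated step sizes were used by Fisher and Fuller~\cite{fisher} for linear iterations and by McFadden~\cite{mcfadden} for price adjustment, and both of our positive results rest on this device. Theorem~\ref{thm:global} adds a potential function that absorbs errors of any relative size below one. This is the range known locally for inexact Newton methods with exact Jacobians~\cite{dembo}. Our example is a cyclic negative feedback matrix, a classical source of instability~\cite{tyson}. Lower bounds for stationary methods through their characteristic polynomials appear in~\cite{arjevani}. Bounding the motion of a holomorphic function that omits a ray is Tannenbaum's approach to the gain margin problem~\cite{tannenbaum}, which was applied to iterative methods in~\cite{ugrinovskii}. For one uncertain slope that approach yields a factor $1-O(\chi^{-1/2})$. The new step is to show that the same restriction holds along certain long diagonals of the cube of $n$ slopes, and that such diagonals persist for a long time. To our knowledge, no superpolynomial lower bound valid for all splittings was known.

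Section~\ref{sec:method} describes the methods and their convergence factors. Section~\ref{sec:conv} contains the convergence theorems and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} summarizes and lists what remains open.

\textbf{Notations}. We write $[n]=\{1,\dots,n\}$. For a set $X$, $|X|$ is its cardinality, and $X\triangle Y$ is the symmetric difference. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, and $e_i$ for the $i$-th unit vector.

\section{The INMS method and stationary methods}\label{sec:method}
Let $A=M-N$ be a splitting, let $\Omega\in\mathbb{R}^{n\times n}$, and assume that $P=\Omega+M$ is nonsingular. Because
$$(\Omega+M)x'-[(\Omega+N)x+B|x|+b]=P(x'-x)+F(x),$$
the method of~\cite{yu} depends only on $P$. For any given splitting, every nonsingular $P$ is obtained by a choice of $\Omega$.

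\begin{alg}[\cite{yu}]\label{alg:inms}{\bf (The INMS iterative method)}
Choose $x^0\in\mathbb{R}^n$, $\theta\in[0,1)$ and a norm $\|\cdot\|_*$. For $k=0,1,\dots$, take any $x^{k+1}\in\mathbb{R}^n$ with
\begin{equation}\label{eq:inms}
\|P(x^{k+1}-x^k)+F(x^k)\|_*\le\theta\|F(x^k)\|_* .
\end{equation}
\end{alg}

The case $\theta=0$ is the NMS method. In~\cite{yu} the norm is Euclidean. Taking $\|u\|_*=\|Hu\|$ amounts to applying that version to the equivalent equation $HF(x)=0$.

\begin{thm}[\cite{yu}]\label{thm:yu}
Suppose that $\|\cdot\|_*=\|\cdot\|$, that \eqref{eq:gave} has a real solution $x^*$, and that
$$\|P^{-1}\|\left[\theta(\|P\|+\|\Omega+N\|+\|B\|)+\|\Omega+N\|+\|B\|\right]<1 .$$
Then Algorithm~\ref{alg:inms} converges linearly to $x^*$ from every starting point.
\end{thm}

Since $A=P-(\Omega+N)$, this hypothesis makes the smallest singular value of $A$ larger than $\|B\|$, and so it implies $\|A^{-1}B\|<1$.

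Our main lower bound concerns a class that is much wider than the NMS method.

\begin{alg}\label{alg:stat}{\bf (A stationary method)}
Choose $\nu\ge0$, real $n\times n$ matrices $E_1,\dots,E_\nu$ and $W_0,\dots,W_\nu$, and starting values $x^{-\nu},\dots,x^0$. For $k=0,1,\dots$, set
\begin{equation}\label{eq:stat}
x^{k+1}=x^k+\sum_{j=1}^{\nu}E_j(x^{k+1-j}-x^{k-j})-\sum_{j=0}^{\nu}W_jF(x^{k-j}).
\end{equation}
The number $\nu$ and the matrices may depend on $A$ and $B$ in any way, but not on $b$.
\end{alg}

\begin{rem}
Algorithm~\ref{alg:stat} contains the following methods.
\begin{itemize}
\item[(a)] For $\nu=0$ and $W_0=P^{-1}$ it is the NMS method. This covers the Picard and modified Newton-type methods and all the Jacobi, Gauss--Seidel, SOR and AOR variants in~\cite{zhou}.
\item[(b)] If the system $Ps=-F(x^k)$ is solved approximately by a fixed number of stationary inner steps started at $s=0$, we again have $\nu=0$, with another $W_0$.
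\item[(c)] Eliminating the auxiliary vector from the SOR-like method~\cite{kema} gives $\nu=1$, $E_1=(1-\omega)^2I$, $W_0=\omega^2A^{-1}$ and $W_1=0$.
\end{itemize}
\end{rem}

Replacing $F(x)$ by $(A-BD)x$ turns \eqref{eq:stat} into a linear recursion. Let $\mathcal C(D)$ be its block companion matrix. Then
\begin{equation}\label{eq:p}
\det(I-z\,\mathcal C(D))=\det\Big[(1-z)\Big(I-\sum_{j=1}^\nu z^jE_j\Big)+\sum_{j=0}^{\nu}z^{j+1}W_j(A-BD)\Big].
\end{equation}

\begin{definition}
The \emph{worst-case local factor} of Algorithm~\ref{alg:stat} is $\varrho=\max_{D\in\mathcal D}\rho(\mathcal C(D))$. For the NMS method, $\varrho=\max_{D\in\mathcal D}\rho(I-P^{-1}(A-BD))$.
\end{definition}

The name refers to complex right-hand sides. We say that the method \emph{has factor $q$ at} $x^*\in\mathbb C^n$ if, for $b=Ax^*-B|x^*|$ and some constant $c$, all starting values close enough to $x^*$ give
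$$\|x^k-x^*\|\le c\,q^k\max_{-\nu\le j\le0}\|x^j-x^*\|,\qquad k\ge0 .$$

\begin{lem}\label{lem:meaning}
Let $q\in(0,1)$. If the method has factor $q$ at every $x^*\in\mathbb C^n$ without zero entries, then $\varrho\le q$. If $\varrho<q$, then it has factor $q$ at every such $x^*$.
\end{lem}

\begin{proof}
Near such an $x^*$, one step is a smooth map of the real and imaginary parts of the stored iterates. As $\Im F(x)=A\Im x-\Im b$, its derivative is block triangular. The diagonal blocks are $\mathcal C(0)$ and $\mathcal C(D)$, where $d_i=\Re x_i^*/|x_i^*|$. Every $D\in\mathcal D$ arises in this way. Differentiating $k$ steps at $x^*$ shows that factor $q$ implies $\|\mathcal C(D)^k\|=O(q^k)$, and hence $\rho(\mathcal C(D))\le q$. For the converse, use a norm in which the derivative has norm below $q$.
\end{proof}

We close the section by relating $\chi$ to principal minors.

\begin{lem}\label{lem:minor}
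Let $(A,B)$ be regular, $C=A^{-1}B$ and $D\in\mathcal D$. Let $m_X$ be the principal minor of $I-CD$ indexed by $X\subseteq[n]$, with $m_\emptyset=1$. Then $m_X>0$, and for $i\notin X$,
$$\frac1\chi\le1-\frac1\tau\le\frac{m_{X\cup\{i\}}}{m_X}\le1+\frac1\tau\le2 .$$
In particular, the quotient of any two such ratios is at most $\chi$.
\end{lem}

\begin{proof}
Let $D_X$ be $D$ with the entries outside $X$ set to zero. Then $m_X=\det(A-BD_X)/\det A$. This expression does not vanish when $D_X$ is shrunk to zero, so it is positive. The minor $m_{X\cup\{i\}}$ is an affine function of $d_i$. It equals $m_X$ at $d_i=0$ and has no zero in $(-\tau,\tau)$. Its slope is therefore at most $m_X/\tau$ in modulus.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
In this section $(A,B)$ is regular unless stated otherwise, $C=A^{-1}B$ and $\chi=\chi(A,B)$. We first treat the INMS method with real $b$.

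Put $G(x)=A^{-1}F(x)$. For any $x,x'\in\mathbb{R}^n$ there is $D\in\mathcal D$ with
\begin{equation}\label{eq:mean}
G(x)-G(x')=(I-CD)(x-x').
\end{equation}
For $j\in[n]$, let $h^j(x)$ be the vector that agrees with $x$ in the entries $j,\dots,n$ and satisfies $G_i(h^j(x))=0$ for $i<j$. These conditions form a GAVE of order $j-1$, which is regular by Lemma~\ref{lem:minor}, so $h^j$ is well defined. The reduced residual $\hat G_j(x)=G_j(h^j(x))$ depends only on $x_j,\dots,x_n$. Define
$$V(x)=\sum_{j=1}^n\Phi_j(x),\qquad \Phi_j(x)=\sup_{\xi\in\mathbb{R}}\int_\xi^{x_j}\hat G_j(t,x_{j+1},\dots,x_n)\,dt .$$

\begin{lem}\label{lem:V}
There is a constant $L$, depending only on $A$ and $B$, such that for all $b,x,s\in\mathbb{R}^n$,
\begin{align}
&|\hat G_j(x)-G_j(x)|\le L\sum_{i<j}|G_i(x)|,\label{eq:V1}\\
&\tfrac14\|\hat G(x)\|^2\le V(x)\le\tfrac\chi2\|\hat G(x)\|^2,\label{eq:V2}\\
&V(x+s)\le V(x)+\hat G(x)^\top s+L\sum_{j<i}|\hat G_j(x)||s_i|+L\|s\|^2 .\label{eq:V3}
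\end{align}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:minor} and compactness of $\mathcal D$, the inverses and the Schur complements of the leading blocks of $I-CD$ are uniformly bounded. The vector $x-h^j(x)$ is supported on the first $j-1$ entries. Applying \eqref{eq:mean} to $x$ and $h^j(x)$ therefore gives \eqref{eq:V1}.

Next apply \eqref{eq:mean} to $h^j(x)$ and $h^j(x')$ and eliminate the first $j-1$ entries. This gives
$$\hat G_j(x)-\hat G_j(x')=\sum_{i\ge j}\gamma_i(x_i-x_i'),$$
where $(\gamma_j,\dots,\gamma_n)$ is the first row of a Schur complement. Thus $|\gamma_i|\le L_0$ for a constant $L_0$, and $\gamma_j=m_{[j]}/m_{[j-1]}\in[1/\chi,2]$. As a function of $x_j$, $\hat G_j$ is increasing with slopes in $[1/\chi,2]$. The supremum defining $\Phi_j(x)$ is attained at its zero $\xi_j(x)$, and
$$|x_j-\xi_j(x)|\le\chi|\hat G_j(x)|,\qquad \tfrac14\hat G_j(x)^2\le\Phi_j(x)\le\tfrac\chi2\hat G_j(x)^2 .$$
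This proves \eqref{eq:V2}.

Finally let $x'=x+s$ and $\xi'=\xi_j(x')$. Changing the last $n-j$ arguments of the integrand, we obtain
\begin{align*}
\Phi_j(x')&\le\int_{\xi'}^{x_j'}\hat G_j(t,x_{j+1},\dots,x_n)\,dt+L_0|x_j'-\xi'|\sum_{i>j}|s_i|\\
&\le\Phi_j(x)+\hat G_j(x)s_j+s_j^2+L_0\chi\Big(|\hat G_j(x)|+L_0\sum_{i}|s_i|\Big)\sum_{i>j}|s_i| .
\end{align*}
Summation over $j$ yields \eqref{eq:V3}.
\end{proof}

\begin{thm}\label{thm:global}
Let $A,B\in\mathbb{R}^{n\times n}$ and $\theta\in[0,1)$. The pair $(A,B)$ is regular if and only if $P$ and $\|\cdot\|_*$ can be chosen so that, for each $b\in\mathbb{R}^n$, all sequences generated by Algorithm~\ref{alg:inms} converge to one and the same solution $x^*$.

More precisely, for a regular pair there is $c=c(A,B)>0$ such that, if $0<\epsilon\le c(1-\theta)$ and
$$R=\diag(\epsilon,\epsilon^2,\dots,\epsilon^n),\qquad P=AR^{-2},\qquad\|u\|_*=\|RA^{-1}u\|,$$
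then, with a constant $c'$ that depends only on $A$, $B$ and $\epsilon$,
$$\|x^k-x^*\|\le c'\Big(1-\frac{(1-\theta)\epsilon^{2n}}{4\chi}\Big)^{k/2}\|x^0-x^*\| .$$
\end{thm}

\begin{proof}
Every solution gives a constant sequence satisfying \eqref{eq:inms}. The stated convergence property therefore implies unique solvability, that is, regularity.

Now let $(A,B)$ be regular and $\epsilon\le1$. The constants in $O(\cdot)$ below depend only on $A$ and $B$. Put $x=x^k$, $s=x^{k+1}-x^k$, $y=RG(x)$ and $\hat y=R\hat G(x)$. Condition \eqref{eq:inms} reads $\|R^{-1}s+y\|\le\theta\|y\|$. Hence
$$s=-R(y+r)\quad\text{with}\quad\|r\|\le\theta\|y\|,\qquad\text{and}\qquad|s_i|\le2\epsilon^i\|y\| .$$
By \eqref{eq:V1}, $|\hat y_j-y_j|\le L\epsilon\sum_{i<j}|y_i|$, so $\|\hat y-y\|=O(\epsilon)\|y\|$. The last three terms of \eqref{eq:V3} are estimated by
\begin{align*}
\hat G(x)^\top s&=-\hat y^\top(y+r)\le-(1-\theta)\|y\|^2+O(\epsilon)\|y\|^2,\\
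|\hat G_j(x)||s_i|&\le2\epsilon^{i-j}|\hat y_j|\,\|y\|=O(\epsilon)\|y\|^2\qquad(j<i),\\
\|s\|^2&\le4\epsilon^2\|y\|^2 .
\end{align*}
If $c$ is small enough, then $\|\hat y-y\|\le\frac12\|y\|$ and
$$V(x^{k+1})\le V(x^k)-\tfrac12(1-\theta)\|y\|^2 .$$
By \eqref{eq:V2}, $V(x^k)\le\frac\chi2\epsilon^{-2n}\|\hat y\|^2\le2\chi\epsilon^{-2n}\|y\|^2$. Thus $V$ decreases by the factor $1-(1-\theta)\epsilon^{2n}/(4\chi)$ in each step. The quantities $\sqrt{V(x)}$, $\|\hat y\|$, $\|y\|$, $\|G(x)\|$ and $\|x-x^*\|$ are comparable, with constants depending only on $A$, $B$ and $\epsilon$. The estimate follows.
\end{proof}

For the exact method and the local factor, the dependence on $(A,B)$ can be expressed through $\chi$ alone. The next result is a quantitative form of the Fisher--Fuller theorem that is uniform in $D$.

\begin{thm}\label{thm:local}
Let $(A,B)$ be regular, $\epsilon=1/(8\chi)$ and $\Gamma=\diag(1,\epsilon,\dots,\epsilon^{n-1})$. The NMS method with $P=3A\Gamma^{-1}$ has $\varrho\le1-(8\chi)^{-n}$.
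\end{thm}

\begin{proof}
Fix $D\in\mathcal D$ and write $\det(sI+\Gamma(I-CD))=\sum_{k=0}^na_ks^{n-k}$. Then
$$a_k=\epsilon^{k(k-1)/2}\sum_{|X|=k}\epsilon^{e(X)}m_X,\qquad e(X)=\sum_{i\in X}i-\frac{k(k+1)}2 .$$
The set $X$ is obtained from $[k]$ by at most $e(X)$ exchanges of elements, so $m_X\le\chi^{e(X)}m_{[k]}$ by Lemma~\ref{lem:minor}. The number of sets of size $k$ with $e(X)=e\ge1$ is at most the number of partitions of $e$, which is at most $2^{e-1}$. Since $\sum_{e\ge1}2^{e-1}8^{-e}=\frac16$, we get
$$1\le\frac{a_k}{\epsilon^{k(k-1)/2}m_{[k]}}\le\frac76,\qquad\text{and hence}\qquad
\frac{a_{k-1}a_{k+1}}{a_k^2}\le\Big(\frac76\Big)^2\epsilon\chi<\frac14 .$$
A polynomial with positive coefficients and $a_k^2>4a_{k-1}a_{k+1}$ for $1\le k\le n-1$ has only real roots~\cite{kurtz}. The eigenvalues of $\Gamma(I-CD)$ are therefore real and positive. Their sum is $a_1\le\frac73$, and the sum of their reciprocals is $a_{n-1}/a_n\le\frac76\chi\epsilon^{1-n}$. So the eigenvalues of $P^{-1}(A-BD)=\frac13\Gamma(I-CD)$ lie in $[(8\chi)^{-n},1]$.
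\end{proof}

\section{Lower bounds}\label{sec:lower}
The speeds in Section~\ref{sec:conv} deteriorate exponentially with $n$. We now show that this cannot be avoided.

Let $n\ge2$ and $\lambda>1$. Let $Z$ be the matrix whose only nonzero entries are $Z_{i,i+1}=1$ for $i<n$ and $Z_{n,1}=(-1)^{n-1}$. Throughout this section,
\begin{equation}\label{eq:ring}
A=\frac{\lambda+\lambda^{-1}}2I+Z,\qquad B=\frac{\lambda-\lambda^{-1}}2I .
\end{equation}
Thus \eqref{eq:gave} is an AVE. As $D$ runs through $\mathcal D$, we have
\begin{equation}\label{eq:det}
A-BD=\diag(g)+Z,\qquad g\in\mathcal G:=[\lambda^{-1},\lambda]^n,\qquad\det(A-BD)=1+g_1\cdots g_n .
\end{equation}
The determinant is positive whenever $g\ge0$. Hence $(A,B)$ is regular, $\tau\ge(\lambda^2+1)/(\lambda^2-1)$ and $\chi(A,B)\le\lambda^2$. For $X\subseteq[n]$, let $g^X$ be the vertex of $\mathcal G$ with entries $\lambda$ on $X$ and $\lambda^{-1}$ elsewhere.

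\subsection{Exact stationary methods}
Consider any instance of Algorithm~\ref{alg:stat} with $\varrho<1$, and fix $q\in(\varrho,1)$. Let $p(z,g)$ be the polynomial \eqref{eq:p}. Only three of its properties will be used.
\begin{itemize}
\item[(P1)] It is affine in each $g_i$, because $g_i$ enters only the $i$-th column in \eqref{eq:p}.
\item[(P2)] It has no zero with $|z|<1/q$ and $g\in\mathcal G$.
\item[(P3)] $p(0,g)=1$ and $p(1,g)=\det(\sum_jW_j)\,(1+g_1\cdots g_n)$.
\end{itemize}

The map $z=q^{-1}\tanh(t/2)$ sends the strip $\Sigma=\{|\Im t|<\pi/2\}$ onto the disc $|z|<1/q$. The points $z=0$ and $z=1$ correspond to $t=0$ and
$$t_*=\ln\frac{1+q}{1-q}.$$
We must show that $t_*$ is large. By (P2) and (P3), $p$ has a continuous logarithm $\ell(t,g)$ on $\Sigma\times\mathcal G$, holomorphic in $t$, with $\ell(0,g)=0$. Put
$$\ell_X(t)=\ell(t,g^X),\qquad v_X(t)=\Re\ell_X(t).$$

We use one elementary estimate. Let $\Phi$ be holomorphic near the disc $|t-t_0|\le r$, and let $\Im\Phi$ take its values there in an interval of length $\omega$. Then
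\begin{equation}\label{eq:schwarz}
|\Phi'(t_0)|\le\omega/r .
\end{equation}
Indeed, $\Phi'(t_0)=\frac{\mathrm i}{\pi r}\int_0^{2\pi}\big(\Im\Phi(t_0+re^{\mathrm i\vartheta})-a\big)e^{-\mathrm i\vartheta}d\vartheta$ for every constant $a$, and we may take for $a$ the midpoint of the interval.

\begin{lem}\label{lem:short}
For all $X,Y\subseteq[n]$ and $|\Im t|\le\frac12$, we have $|\ell_X'(t)-\ell_Y'(t)|\le7|X\triangle Y|$.
\end{lem}

\begin{proof}
It suffices to consider $|X\triangle Y|=1$. By (P1) and (P2), as $g$ moves along the edge from $g^X$ to $g^Y$, the value of $p$ moves along a line segment that misses the origin. So $|\Im(\ell_X-\ell_Y)|<\pi$ on $\Sigma$. Apply \eqref{eq:schwarz} with $\omega=2\pi$ and $r=1$.
\end{proof}

The key point is that the factor $|X\triangle Y|$ disappears if the vertices between $X$ and $Y$ are negligible. For $U\subsetneq U'$ and $U\subseteq X\subseteq U'$, write $m=|U'\setminus U|$, $j=|X\setminus U|$ and
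$$\Delta_X(t)=\Big(1-\frac jm\Big)\big(v_U(t)-v_X(t)\big)+\frac jm\big(v_{U'}(t)-v_X(t)\big).$$
Let $\sigma=28+2\ln(8n)$.

\begin{lem}\label{lem:long}
Let $t_0\in\mathbb{R}$ and $U\subsetneq U'$. Suppose that $\Delta_X(t_0)\ge\sigma j(m-j)/m$ whenever $U\subseteq X\subseteq U'$. Then $|\ell_{U'}'(t)-\ell_U'(t)|\le26$ for all real $t$ with $|t-t_0|\le1$.
\end{lem}

\begin{proof}
Let $Q$ be the rectangle $|\Re t-t_0|\le\frac32$, $|\Im t|\le\frac12$. Its points are within distance $2$ of $t_0$. By Lemma~\ref{lem:short}, for $t\in Q$,
$$|\Delta_X(t)-\Delta_X(t_0)|\le14\Big[\Big(1-\frac jm\Big)j+\frac jm(m-j)\Big]=28\,\frac{j(m-j)}m .$$
Since $j(m-j)/m\ge\frac12\min\{j,m-j\}$, it follows that $\Delta_X(t)\ge\ln(8n)\min\{j,m-j\}$ on $Q$. Consequently
\begin{equation}\label{eq:small}
\sum_{U\subsetneq X\subsetneq U'}e^{-\Delta_X(t)}\le\sum_{j=1}^{m-1}\binom mj(8n)^{-\min\{j,m-j\}}\le2\sum_{j\ge1}8^{-j}=\frac27 .
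\end{equation}

Let $\varphi=\Im(\ell_{U'}-\ell_U)$, and suppose that $\varphi(t)\in2\pi\mathbb Z$ at some $t\in Q$. On the diagonal $g=(1-u)g^U+ug^{U'}$, $0\le u\le1$, property (P1) gives
$$e^{-\mathrm i\Im\ell_U(t)}\,p=e^{-\mathrm i\Im\ell_U(t)}\sum_{U\subseteq X\subseteq U'}u^j(1-u)^{m-j}e^{\ell_X(t)} .$$
On the right, the terms for $U$ and $U'$ are the nonnegative numbers $\alpha=(1-u)^me^{v_U(t)}$ and $\beta=u^me^{v_{U'}(t)}$. Any other term has modulus
$$\alpha^{1-j/m}\beta^{j/m}e^{-\Delta_X(t)}\le(\alpha+\beta)e^{-\Delta_X(t)} .$$
By \eqref{eq:small}, the whole expression stays in the open right half-plane. So the argument of $p$ changes by less than $\pi$ along the diagonal. This change equals $\varphi(t)$, and hence $\varphi(t)=0$.

We have shown that the interval $\varphi(Q)$ contains no nonzero multiple of $2\pi$. Its length is therefore at most $4\pi$. Now \eqref{eq:schwarz} with $r=\frac12$ gives the bound $8\pi<26$.
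\end{proof}

At $t=t_*$, the lemma applies to $U=\emptyset$ and $U'=[n]$ when $\lambda$ is large, but this need not remain true as $t$ decreases. In the following proof the end points of the diagonal are moved when necessary, and a potential shows that they move slowly.

\begin{thm}\label{thm:main}
Let $n\ge2$ and $\ln\lambda\ge280+16\ln(8n)$. For the AVE \eqref{eq:ring}, every instance of Algorithm~\ref{alg:stat} satisfies
$$\varrho\ge1-6\lambda^{-n/1248}.$$
\end{thm}

\begin{proof}
We may assume $\varrho<1$ and use the notation above. Put
$$\Lambda=\ln\lambda,\qquad\mu=\Lambda/8\ge\sigma+7,\qquad f_X(t)=v_X(t)-\Lambda|X|^2/n .$$

\emph{Step 1: a criterion for Lemma~\ref{lem:long}.} For $U\subseteq X\subseteq U'$, direct calculation gives
$$\Delta_X=\Big(1-\frac jm\Big)(f_U-f_X)+\frac jm(f_{U'}-f_X)+\frac{\Lambda}{n}\,j(m-j).$$
Suppose that at a real time $t_0$,
\begin{equation}\label{eq:peak}
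f_X\le f_U+\mu_1|X\setminus U|\quad\text{and}\quad f_X\le f_{U'}+\mu_2|U'\setminus X|\qquad\text{for all }U\subseteq X\subseteq U' .
\end{equation}
Then $\Delta_X(t_0)\ge(\Lambda m/n-\mu_1-\mu_2)\,j(m-j)/m$. So Lemma~\ref{lem:long} applies provided that
\begin{equation}\label{eq:crit}
\Lambda m/n-\mu_1-\mu_2\ge\sigma .
\end{equation}

\emph{Step 2: the potential.} For $T\subseteq S\subseteq[n]$ and real $t$, define
$$\Psi(T,S,t)=2\max_{T\subseteq X\subseteq S}f_X(t)-f_T(t)-f_S(t)+\mu\,(n-|S\setminus T|).$$
Clearly
\begin{equation}\label{eq:length}
\Psi(T,S,t)\le\mu n/2\quad\Longrightarrow\quad|S\setminus T|\ge n/2 .
\end{equation}
Call $(T,S)$ \emph{settled} at time $t$ if \eqref{eq:peak} holds at that time with $(U,U')=(T,S)$ and $\mu_1=\mu_2=\mu$. If some $X$ violates the first inequality in \eqref{eq:peak}, then replacing $T$ by $X$ decreases $\Psi$. If $X$ violates the second, then replacing $S$ by $X$ decreases $\Psi$. Each replacement reduces $|S\setminus T|$. Thus any pair can be turned into a settled pair without increasing $\Psi$.

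\emph{Step 3: the potential grows slowly.} Let $(T,S)$ be settled at time $t$, let $|S\setminus T|\ge n/2$, and let $t'$ be real with $|t'-t|\le1$. We claim that
\begin{equation}\label{eq:slow}
\Psi(T,S,t')\le\Psi(T,S,t)+78 .
\end{equation}
For the pair $(T,S)$ at time $t$, the left side of \eqref{eq:crit} is at least $\Lambda/2-2\mu=2\mu\ge\sigma$. By Lemma~\ref{lem:long}, $f_S-f_T$ changes by at most $26$ between $t$ and $t'$.

Let $Y$ maximize $f_X(t')$ over $T\subseteq X\subseteq S$. By Lemma~\ref{lem:short}, the pair $(T,S)$ satisfies \eqref{eq:peak} at time $t'$ with $\mu_1=\mu_2=\mu+7$. So at time $t'$, the pair $(T,Y)$ satisfies \eqref{eq:peak} with $(\mu_1,\mu_2)=(\mu+7,0)$, and the pair $(Y,S)$ satisfies it with $(\mu_1,\mu_2)=(0,\mu+7)$. One of these two pairs has $m\ge n/4$. For that pair the left side of \eqref{eq:crit} is at least $\Lambda/4-\mu-7=\mu-7\ge\sigma$. By Lemma~\ref{lem:long}, one of $f_Y-f_T$ and $f_Y-f_S$ changes by at most $26$ between $t$ and $t'$.

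Together these facts show that $2f_Y-f_T-f_S$ changes by at most $78$. Since $f_Y(t)$ is at most the maximum in $\Psi(T,S,t)$, this proves \eqref{eq:slow}.

\emph{Step 4: the two end times.} By (P3), $v_X(t_*)=a+\ln(1+\lambda^{2|X|-n})$ for a constant $a$. Since $\max\{0,2|X|-n\}\le|X|^2/n$, we have $f_X(t_*)\le a+\ln2$ for all $X$. Moreover $f_\emptyset(t_*)\ge a$ and $f_{[n]}(t_*)\ge a$. Hence
$$\Psi(\emptyset,[n],t_*)\le2\ln2 .$$
At time $0$ all $v_X$ vanish. If $|S\setminus T|\ge n/2$, then
\begin{equation}\label{eq:end}
\Psi(T,S,0)\ge f_T(0)-f_S(0)=\frac\Lambda n\big(|S|^2-|T|^2\big)\ge\frac{\Lambda n}4>\frac{\mu n}2 .
\end{equation}

\emph{Step 5: conclusion.} Go from $t_*$ to $0$ in $K=\lceil t_*\rceil$ steps of length at most $1$. Start with the pair $(\emptyset,[n])$, and settle the pair before each step. Suppose that $2\ln2+78K\le\mu n/2$. By induction, using \eqref{eq:length} and \eqref{eq:slow}, the potential is at most $2\ln2+78k$ after $k$ steps. At time $0$ this contradicts \eqref{eq:length} and \eqref{eq:end}. Therefore $2\ln2+78K>\Lambda n/16$, and
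$$t_*>K-1>\frac{\Lambda n}{1248}-1.02 .$$
It follows that $1-q=(1+q)e^{-t_*}<6\lambda^{-n/1248}$. Letting $q$ decrease to $\varrho$ finishes the proof.
\end{proof}

Taking $\lambda=\sqrt\chi$ and using Theorem~\ref{thm:local}, we determine the optimal worst-case local factor up to the constant in the exponent.

\begin{cor}\label{cor:minimax}
Let $n\ge2$ and $\chi\ge e^{628}n^{32}$. Let $\varrho_n(\chi)$ be the supremum, over all regular pairs of order $n$ with condition number at most $\chi$, of the infimum of $\varrho$ over all instances of Algorithm~\ref{alg:stat}. Then
$$(8\chi)^{-n}\le1-\varrho_n(\chi)\le6\chi^{-n/2496}.$$
The same bounds hold if only NMS methods are allowed.
\end{cor}

Theorem~\ref{thm:main} also limits every analysis of the real equation that is based on a contraction, such as the one behind Theorem~\ref{thm:yu}.

\begin{cor}\label{cor:contraction}
Under the assumptions of Theorem~\ref{thm:main}, let $b\in\mathbb{R}^n$. For every nonsingular $P$ and every norm on $\mathbb{R}^n$, the Lipschitz constant of $x\mapsto x-P^{-1}F(x)$ is at least $1-6\lambda^{-n/1248}$.
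\end{cor}

\begin{proof}
The Lipschitz constant bounds the induced norm of $I-P^{-1}(A-BD)$ for all diagonal sign matrices $D$. By convexity it does so for all $D\in\mathcal D$. It is therefore at least $\varrho$.
\end{proof}

\begin{rem}
Fix $\eta>0$ and replace $|x_i|$ by $\sqrt{x_i^2+\eta^2}$. The slopes of this function fill $(-1,1)$. By the proof of Lemma~\ref{lem:meaning} and continuity of the spectral radius, Theorem~\ref{thm:main} also bounds the worst-case local factor for the smoothed equation with real right-hand sides, however small $\eta$ is.
\end{rem}

\subsection{The INMS method with real right-hand sides}
If a positive tolerance is required, a shorter argument works for the real equation and for constant $\lambda$.

\begin{thm}\label{thm:real}
Consider the AVE \eqref{eq:ring} with $n\ge2$ and $\lambda\ge2$. Let $P$ be any nonsingular matrix, let $\|\cdot\|_*$ be any norm, and let $\theta,q\in(0,1)$. Suppose that for each $b\in\mathbb{R}^n$ there is a constant $c$ such that all sequences generated by Algorithm~\ref{alg:inms} satisfy $\|x^k-x^*\|\le c\,q^k\|x^0-x^*\|$. Then
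$$\theta(1-q)\le3\lambda^{-n/4}.$$
\end{thm}

\begin{proof}
Matrix norms in this proof are induced by $\|\cdot\|_*$. Let $J=\diag(g^X)+Z$ for some $X$, and put $H=JP^{-1}$. For a suitable real $b$, the solution $x^*$ has entries $\pm1$ and $F(x)=J(x-x^*)$ near $x^*$. In this neighbourhood, \eqref{eq:inms} says that the residuals $y^k=F(x^k)$ obey
\begin{equation}\label{eq:lin}
y^{k+1}=(I-H)y^k+Hr^k,\qquad\|r^k\|_*\le\theta\|y^k\|_* .
\end{equation}
Any finite sequence satisfying \eqref{eq:lin} becomes a sequence of actual residuals after multiplication by a small constant. Hence all sequences satisfying \eqref{eq:lin} obey $\|y^k\|_*\le c'q^k\|y^0\|_*$ for some $c'$.

Fix $k\ge1$, and let $u$ be a unit vector at which $(I-H)^{k-1}H$ attains its norm. Take $r^0=\pm\theta\|y^0\|_*u$ and $r^1=\dots=r^{k-1}=0$. For one of the two signs,
$$\|y^k\|_*\ge\theta\,\|(I-H)^{k-1}H\|_*\,\|y^0\|_* .$$
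This can be repeated indefinitely, so $\theta\|(I-H)^{k-1}H\|_*\le q^k$ for every $k\ge1$. In particular $\|H\|_*\le1/\theta$. From $H^{-1}=\sum_{k\ge1}k(I-H)^{k-1}H$ we also get $\|H^{-1}\|_*\le\theta^{-1}(1-q)^{-2}$. Thus, for any two vertex matrices $J$ and $\tilde J$,
$$\|\tilde JJ^{-1}\|_*\le K:=\theta^{-2}(1-q)^{-2}.$$
Choose $\tilde J=J\pm(\lambda-\lambda^{-1})e_ie_i^\top$. Since $K\ge1$ and $\lambda-\lambda^{-1}\ge\frac34\lambda$, we obtain
\begin{equation}\label{eq:row}
\|e_ie_i^\top J^{-1}\|_*\le\frac{K+1}{\lambda-\lambda^{-1}}\le\frac{8K}{3\lambda}\qquad\text{for all }i\text{ and all vertex matrices }J .
\end{equation}

By Cramer's rule, $|(J^{-1})_{ij}|$ is the product of the $g_l$ with $l$ outside the cyclic arc $i,i+1,\dots,j$, divided by $1+g_1\cdots g_n$. Let $m=\lfloor n/2\rfloor$, $i=1$ and $j=m+1$. Define $J$ by taking $g_l=\lambda^{-1}$ on the arc from $i$ to $j$ and $g_l=\lambda$ elsewhere. Define $J'$ in the same way from the arc from $j$ to $i$. In both cases $g_1\cdots g_n\le1$, so
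$$|(J^{-1})_{ij}|\ge\tfrac12\lambda^{n-m-1},\qquad|(J'^{-1})_{ji}|\ge\tfrac12\lambda^{m-1}.$$
The product $(J^{-1})_{ij}(J'^{-1})_{ji}$ is an eigenvalue of $(e_ie_i^\top J^{-1})(e_je_j^\top J'^{-1})$. By \eqref{eq:row},
$$\frac14\lambda^{n-2}\le\Big(\frac{8K}{3\lambda}\Big)^2 .$$
Hence $K\ge\frac3{16}\lambda^{n/2}$, and $\theta(1-q)=K^{-1/2}\le3\lambda^{-n/4}$.
\end{proof}

For $\lambda=2$ and odd $n$, the equation is, up to a common factor,
$$5x_i+4x_{i+1}-3|x_i|=b_i,\qquad i\in\mathbb Z/n\mathbb Z .$$
Its condition number is at most $4$. By Theorem~\ref{thm:global}, the tolerance $\theta=\frac12$ is attainable. By Theorem~\ref{thm:real}, every splitting that attains it has $q\ge1-6\cdot2^{-n/4}$.

\begin{rem}\label{rem:cond}
The last proof shows that $\max_{D\in\mathcal D}\|(A-BD)^{-1}\|$ is exponentially large for \eqref{eq:ring}. Our bounds are thus superpolynomial in $n$ and $\chi$, but we make no such claim for the normwise condition number. Large inverses alone do not explain Theorem~\ref{thm:main}. If the entry $Z_{n,1}$ is deleted, the inverses remain exponentially large, yet $A^{-1}BD$ is triangular and the Picard method has $\varrho=(\lambda^2-1)/(\lambda^2+1)$ for every $n$.
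\end{rem}

\section{Conclusions}\label{sec:conclusion}
For real right-hand sides, unique solvability is enough for the INMS method to converge globally with any tolerance below one, once the splitting and the residual norm are adapted to the equation. It is not enough for fast convergence. If complex right-hand sides are admitted and $\chi$ exceeds a fixed polynomial in $n$, the optimal worst-case local factor of stationary methods is $1-\chi^{-\Theta(n)}$, and no amount of memory changes this order. For the INMS method with a fixed positive tolerance, an exponential bound already holds for a real equation with $\chi\le4$.

Three cases are not settled here: exact methods that are required to converge only for real right-hand sides, methods that evaluate $|x|$ several times per step, and equations whose normwise condition number is polynomially bounded.

\begin{thebibliography}{99}\small
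\bibitem{alcantara} J.H. Alcantara, C.-p. Lee. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets, arXiv:2202.10052, 2022.
\bibitem{arjevani} Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization, \emph{J. Mach. Learn. Res.}, 17(126): 1--51, 2016.
\bibitem{dembo} R.S. Dembo, S.C. Eisenstat, T. Steihaug. Inexact Newton methods, \emph{SIAM J. Numer. Anal.}, 19: 400--408, 1982.
\bibitem{fisher} M.E. Fisher, A.T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes, \emph{Proc. Cambridge Philos. Soc.}, 54: 417--425, 1958.
\bibitem{hladik} M. Hlad\'ik, H. Moosaei, F. Hashemi, S. Ketabchi, P.M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319, 2024.
\bibitem{kema} Y.-F. Ke, C.-F. Ma. SOR-like iteration method for solving absolute value equations, \emph{Appl. Math. Comput.}, 311: 195--202, 2017.
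\bibitem{kurtz} D.C. Kurtz. A sufficient condition for all the roots of a polynomial to be real, \emph{Amer. Math. Monthly}, 99: 259--263, 1992.
\bibitem{mang2009} O.L. Mangasarian. A generalized Newton method for absolute value equations, \emph{Optim. Lett.}, 3: 101--108, 2009.
\bibitem{mcfadden} D. McFadden. On Hicksian stability, in J.N. Wolfe (ed.), \emph{Value, Capital and Growth}, Edinburgh University Press, 1968.
\bibitem{rohn2004} J. Rohn. A theorem of the alternatives for the equation $Ax+B|x|=b$, \emph{Linear Multilinear Algebra}, 52: 421--426, 2004.
\bibitem{rohn2014} J. Rohn, V. Hooshyarbakhsh, R. Farhadsefat. An iterative method for solving absolute value equations and sufficient conditions for unique solvability, \emph{Optim. Lett.}, 8: 35--44, 2014.
\bibitem{rump} S.M. Rump. Theorems of Perron--Frobenius type for matrices without sign restrictions, \emph{Linear Algebra Appl.}, 266: 1--42, 1997.
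\bibitem{salkuyeh} D.K. Salkuyeh. The Picard--HSS iteration method for absolute value equations, \emph{Optim. Lett.}, 8: 2191--2202, 2014.
\bibitem{tannenbaum} A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, \emph{Internat. J. Control}, 32: 1--16, 1980.
\bibitem{tyson} J.J. Tyson, H.G. Othmer. The dynamics of feedback control circuits in biochemical pathways, \emph{Prog. Theor. Biol.}, 5: 1--62, 1978.
\bibitem{ugrinovskii} V. Ugrinovskii, I.R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, \emph{Automatica}, 155: 111129, 2023.
\bibitem{wangcao} A. Wang, Y. Cao, J.-X. Chen. Modified Newton-type iteration methods for generalized absolute value equations, \emph{J. Optim. Theory Appl.}, 181: 216--230, 2019.
\bibitem{wushen} S.-L. Wu, S.-Q. Shen. On the unique solution of the generalized absolute value equation, \emph{Optim. Lett.}, 15: 2017--2024, 2021.
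\bibitem{xie} J. Xie, H. Qi, D. Han. Randomized iterative methods for generalized absolute value equations: solvability and error bounds, arXiv:2405.04091, 2024.
\bibitem{yu} D. Yu, C. Chen, D. Han. An inexact framework of the Newton-based matrix splitting iterative method for the generalized absolute value equation, arXiv:2103.10129, 2021.
\bibitem{zhou} H.-Y. Zhou, S.-L. Wu, C.-X. Li. Newton-based matrix splitting method for generalized absolute value equation, \emph{J. Comput. Appl. Math.}, 394: 113578, 2021.
\end{thebibliography}

\end{document}
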